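# Optimal Evaluation Cost of the Derivative-Free Filter Test for Box Constrained Optimization

Claude

*Autonomous unpublished manuscript*

The derivative-free filter algorithm of He, Wang, and Zhu judges trial points by the norm of an affine scaled gradient, obtained from probabilistic models. We determine how many exact function values this norm costs. Consider objectives with Lipschitz gradient on $[0,1]^n$ and points at distance at least $t$ from the boundary. The worst-case cost of estimating the norm within a fixed factor $A>1$, with a fixed probability $p\in(0,1)$, is of order $\min\{n,\,t^{-2}\log(2+nt^2)\}$. This holds uniformly in $n$ and in $t\le t_1$, for any fixed $t_1<1/(1+A^{2\lfloor 1/p\rfloor})$. The lower bound covers all adaptive randomized procedures and holds for linear objectives. For $p>1/2$, the threshold on $t$ is sharp, and the same order governs the filter test with a fixed gap.

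## 1. Introduction

We consider the problem

$$\min f(y)\quad\text{s.t. } y\in\Omega=[0,1]^n, \tag{1}$$

where $f$ is smooth and only its values are available. For $g=\nabla f(y)$ and a fixed $\mu>0$, put

$$v_j(y,g)=\min\{y_j+\mu g_j^-,\ 1-y_j+\mu g_j^+\},\qquad h(y)=\big(v_j(y,g)\,g_j\big)_{j=1}^n. \tag{2}$$

The algorithm PFARC of He, Wang, and Zhu [1] requires a trial point $y^+$ either to reduce $f$ sufficiently or to satisfy

$$\|h(y^+)\|\le(1-\eta_h)\|h(y)\|, \tag{3}$$

where $0<\eta_h<1$ and model gradients replace true ones. Its almost sure convergence statement asks only that the models be accurate with probability at least $1/2$.

A determined quadratic model uses $(n+1)(n+2)/2$ values, but (3) involves just one number at the trial point. Without bounds, that number is $\|\nabla f(y^+)\|$, which a constant number of random differences estimates well. One may therefore hope to make (3) almost as cheap as an evaluation of $f$.

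We find the limit of such an improvement. At distance at least $t$ from the boundary, for fixed accuracy and success probability and for $t$ below an explicit constant, the optimal number of values is of order

$$\Phi(n,t)=\min\{n,\ t^{-2}\log(2+nt^2)\}. \tag{4}$$

Thus randomization saves an unbounded factor over coordinate differences exactly when $t\sqrt n\to\infty$.

Section 2 reviews earlier work. Section 3 gives an estimator attaining (4), and Section 4 proves the matching lower bound. Section 5 treats the filter test and other criticality measures.

## 2. Literature Review

PFARC combines adaptive cubic regularization [2], a filter [3], affine scaling [4, 5], and probabilistic models [6]. Gratton et al. [7] studied randomized polling under bounds. Chen et al. [8] constructed random subspaces that preserve a fraction of a constrained criticality measure. These works analyze particular algorithms. We know of no earlier determination of the cost of estimating such a measure.

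For linear $f$, a function value is a linear measurement of the gradient, and $O(1)$ measurements estimate a Euclidean norm [9]. The closest lower bound involving signs that we know is [10, Theorem 4.8]. It shows that detecting a negative entry among $n$ matrix entries takes $\Omega(n/\log n)$ vector-matrix-vector queries with polynomially bounded integer coefficients.

With arbitrary real coefficients and adaptivity, the results of [11, 12] give $\Omega(k+\log\log n)$ measurements for stable $k$-sparse recovery. For that problem $O(k\log\log(n/k))$ measurements suffice [13]. With $k=t^{-2}\le n/2$, our bound is $\Omega(k\log(n/k))$. So adaptivity does not remove the logarithm here, although the output is a single number.

Our estimator follows priority and precision sampling [14, 15]. The main contribution is the lower bound. It uses classical moment matching and a factorization of likelihoods like the one in communication complexity [16]. Its jump distributions are in the spirit of the Lévy measures that [17] uses to design sketches. The new ingredient is a bound on third differences, summed over all coordinates and all scales, for exact adaptive measurements of a vector hidden in *nonnegative* noise. The centered Gaussian noise of [12] is unsuitable, because its negative entries would dominate (2).

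### 2.1. Notations

We use the following notation.

- $\|\cdot\|$ is the Euclidean norm, and $a^\pm=\max\{\pm a,0\}$.
- $e_j$ is a coordinate vector, and $\mathbf 1$ is the vector of ones.
- $\Omega_t=[t,1-t]^n$ for $0<t\le1/2$.
- $\Delta_z^3\Psi(x)=\Psi(x+3z)-3\Psi(x+2z)+3\Psi(x+z)-\Psi(x)$.
- $c$ and $C$ are positive constants that may change between occurrences.

## 3. Development of the Algorithm

We first specify the task.

**Definition 1.** Let $A>1$ and $0<p<1$. An *$(A,p)$-estimator with budget $m$* receives a point $y$ and numbers $L,\varepsilon>0$. It evaluates $f$ exactly at no more than $m$ points, chosen by measurable adaptive randomized rules. For every $f$ with $L$-Lipschitz gradient, its output $\hat H$ must satisfy

$$A^{-1}\|h(y)\|-\varepsilon\le\hat H\le A\|h(y)\|+\varepsilon \tag{5}$$

with probability at least $p$. We write $m_{A,p}(n,t)$ for the least budget that suffices for all $y\in\Omega_t$ and all $L,\varepsilon>0$.

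One of $g_j^+$ and $g_j^-$ is zero, so

$$t\le v_j(y,g)\le1-t\qquad(y\in\Omega_t). \tag{6}$$

The quotient $(f(y+sa)-f(y))/s$ differs from $a^Tg$ by at most $Ls\|a\|^2/2$. Once $f(y)$ is known, one feasible evaluation therefore gives $a^Tg$ within any prescribed error $\eta$. In this section we call this a *measurement*.

### 3.1. Initialization Step

Choose $\delta\in(0,1/8]$. Append dummy variables so that $n$ is a power of two, which at most doubles $\Phi$. Set

$$K=\frac4{\delta^3t^2},\qquad \eta=\delta\min\Big\{\frac{\varepsilon}{8n\sqrt K},\frac t\mu\Big\}.$$

If $n>4K$, set $Z=4K\log(en/(4K))$, and let $B$ be the least power of two with $B\ge32Z/\delta^2$.

### 3.2. Main Step

**Step 1:** if $n\le4K$ or $n\le B$, measure every coordinate of $g$, substitute in (2), and return the norm.

**Step 2:** measure $a^Tg$ for $\lceil2\delta^{-3}\rceil$ independent standard Gaussian vectors $a$. Let $G$ be the root mean square of the results. If $G\le\varepsilon/2$, return $0$.

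**Step 3:** set $T=G/\sqrt K$. Draw independent uniform numbers $u_j\in(0,1)$ and uniform signs $\xi_j$, and write $z_j=g_j/\sqrt{u_j}$. Order the indices at random and cut the list into $B$ equal blocks.

**Step 4:** for each unprocessed block $I$, measure $\sum_{j\in I}\xi_jz_j$ and call the result $Y$.

- **Step 4.1:** if $|I|>1$ and $|Y|\ge T/2$, replace $I$ by its two halves.
- **Step 4.2:** if $I=\{j\}$ and $|Y|\ge T$, keep $j$ and set $\tilde g_j=\xi_j\sqrt{u_j}\,Y$.
- **Step 4.3:** in all other cases, discard $I$.

**Step 5:** return $\hat H=\big(\sum_{j\text{ kept}}v_j(y,\tilde g)^2\max\{\tilde g_j^2,T^2\}\big)^{1/2}$.

**Theorem 1.** *Let $A>1$ and $0<p<1$. For all $n$ and $0<t\le1/2$, we have $m_{A,p}(n,t)\le C\Phi(n,t)$, where $C$ depends only on $A$ and $p$. For fixed $t>1/(1+A^2)$, the quantity $m_{A,p}(n,t)$ is bounded in $n$.*

*Proof.* Note that $Z=O(t^{-2}\log(2+nt^2))$ for fixed $\delta$. If Step 1 returns, its cost is therefore $O(\Phi)$. Its error is at most $\sqrt n\,\eta+\delta\|h(y)\|$, since $v_j$ is $\mu$-Lipschitz in $g_j$. Otherwise $Z<n$, so $Z=O(\Phi)$.

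By Chebyshev's inequality, $|G-\|g\||\le\delta\|g\|+\eta$ with probability at least $1-\delta$. Condition on such a $G$. An output in Step 2 is then correct. If the algorithm continues, then $G=(1+O(\delta))\|g\|$ and $\|g\|/2\le G\le2\|g\|$.

Call $j$ *heavy* if $|z_j|\ge T$. This has probability $\pi_j=\min\{1,g_j^2/T^2\}$. Put $\bar z_j=z_j1_{\{|z_j|<T\}}$. Jensen's inequality and integration over $u_j$ give

$$\sum_j\pi_j\le4K,\quad \sum_j\pi_j\log\frac e{\pi_j}\le Z,\quad E\bar z_j^2=T^2\pi_j\log\frac1{\pi_j},\quad E\bar z_j^4\le T^4\pi_j. \tag{7}$$

The sum $\Sigma=\sum_{j\text{ heavy}}v_j^2\max\{g_j^2,T^2\}$ has mean $\|h(y)\|^2$. By (6), its variance is at most $T^2\|h(y)\|^2\le\delta^3\|h(y)\|^4$. Its relative error thus exceeds $\delta$ with probability at most $\delta$.

Consider the full partition into $b$ blocks, where $b=B,2B,\dots$. Two given indices share a block with probability at most $1/b$. A heavy index is discarded before reaching a singleton only if, at some level, the other members of its block contribute more than $T/4$ in absolute value. At level $b$, this has probability at most

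$$\frac1b\Big(\sum_i\pi_i+\frac{16}{T^2}\sum_iE\bar z_i^2\Big)\le\frac{16Z}b.$$

These probabilities sum to at most $\delta^2$. By Markov's inequality, the terms lost from $\Sigma$ total at most $\delta\|h(y)\|^2$, except with probability $\delta$.

The probability that some $|z_j|$ lies within $\eta$ of $T$ is at most $4n\eta/T\le\delta$. Outside this event, Step 4.2 keeps exactly the heavy singletons. Using $\tilde g_j$ changes each kept term by a factor $1+O(\delta)$. Hence $\hat H=(1+O(\delta))\|h(y)\|$ outside the exceptional events.

A block is split only if it contains a heavy index or $|\sum_{j\in I}\xi_j\bar z_j|\ge T/4$. By (7) and the fourth moment inequality, the expected number of splits at level $b$ is at most

$$4K+256(4K+3Z^2/b).$$

There are at most $\log_2(n/B)$ such levels. So Step 4 makes at most $C_\delta Z$ measurements on average. Abort it after $C_\delta Z/\delta$ measurements. The total failure probability is at most $5\delta$, and a small $\delta$ proves the first claim.

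For the second claim, run Step 2 alone and, unless it returns $0$, return $\sqrt{t(1-t)}\,G$. By (6), this approximates $\|h(y)\|$ within the factor $(1+O(\delta))\sqrt{(1-t)/t}$, which is less than $A$ for small $\delta$. $\square$

## 4. Lower Bound Analysis

The hard gradient will be a sparse signal plus nonnegative noise. Lemmas 1–3 bound the sensitivity of any adaptive test to a shift of the noise. Lemmas 4 and 5 construct the signal.

**Definition 2.** A set $S\subset R^n$ is *$m$-decidable* if membership of $g$ is a Borel function of exact values $a_1^Tg,\dots,a_m^Tg$, where each $a_k$ is a Borel function of the preceding values.

Translations and dilations preserve this property. By Gram–Schmidt orthogonalization and padding, we may assume that $m\le n$ and that the $a_k$ are orthonormal in every run. Fix such a scheme.

Let $U=(U^1,U^2,U^3)\in R^{3n}$ have density

$$F(u)=\prod_{i=1}^{3n}\psi(u_i),\qquad\psi(w)=\tfrac12(w^+)^2e^{-w},$$

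and let $W=U^1+U^2+U^3\in R^n$. Then $W>0$, $EW_j^2=90$, and $EU_i^{-1}=EU_i^{-2}=1/2$.

We run the scheme on $W$, but disclose $a_k^TU^1$, $a_k^TU^2$, and $a_k^TU^3$ separately. This gives $3m$ orthonormal adaptive measurements of $U$, whose values form the *transcript*. Let $\mathcal K$ be the orthogonal complement of these $3m$ measurement vectors. It depends on the transcript.

We also disclose each value gradually. We announce, infinitely many times, on which side of its current conditional median the value lies. Each answer has conditional probability $1/2$, and the answers determine the value almost surely. Time is thus a well-ordered set made of $3m$ successive sequences of bisections. Each sequence is followed by a *limit time*, at which its value is known.

At any time, the information confines $U$ to a convex cell $\mathcal C$, which is an affine subspace intersected with at most one slab or half-space. The cell is a product of three subsets of $R^n$ and is invariant under translation by $\mathcal K$. Integrals over $\mathcal C$ refer to Lebesgue measure on its affine hull. By Fubini's theorem, applied one measurement at a time, the conditional law of $U$ is the normalized restriction of $F$ to $\mathcal C$. Define

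$$\Lambda(z)=\frac{\int_{\mathcal C}F(u-z)\,du}{\int_{\mathcal C}F(u)\,du},\qquad\ell_i(s)=\Lambda(se_i),$$

$$N_i=2E[U_i^{-1}\mid\mathcal C],\qquad M_i=1-N_i,\qquad w_i=E[U_i^{-2}\mid\mathcal C].$$

We use three facts about these processes.

**(a)** $N_i$ and $w_i$ are closed martingales starting at $1$ and $1/2$. They are almost surely continuous at limit times. In one bisection $N_i$ can at most double, because it is the average of its two nonnegative successors.

**(b)** For fixed $z$, the ratio $\Lambda(z)$ is also the average of its two successors, so it can at most double. It is almost surely continuous at limit times, by Lebesgue's differentiation theorem. If it is bounded by a constant up to and including a stopping time $\tau$, bounded convergence in each sequence gives $E\Lambda_\tau(z)=1$.

**(c)** At the final time, $\Lambda(z)$ is the ratio of the transcript densities of $U+z$ and $U$. Hence $P(U+z\in S')\ge E[\Lambda_{\rm end}(z)1_{S'}(U)]$ for every set $S'$ determined by the transcript.

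Let $N_i^*$ be the supremum of $N_i$ over time, which is almost surely finite. Put

$$\omega_i=\tfrac12(N_i^*)^2,\qquad Q_i=\min\Big\{\sum_k\omega_kz_k^2:\ z\in e_i+\mathcal K\Big\}.$$

**Lemma 1.** *Almost surely, $\sum_iQ_i/\omega_i=3m$. Moreover, at all times and for all real $s$,*

$$0\le\tfrac12N_i^2-w_i\le Q_i, \tag{8}$$

$$\big((1-s^2Q_i)^+\big)^2e^{sM_i}\le\ell_i(s)\le e^{sM_i}. \tag{9}$$

*Proof.* The number $Q_i/\omega_i$ is the squared distance from $e_i$ to $\operatorname{diag}(\sqrt\omega)\mathcal K$. These squared distances sum to the codimension $3m$.

Prékopa's theorem [18] states that marginals of log-concave functions are log-concave. Thus $\ell_i$ is log-concave.

The region $u_i>0$ contributes $e^sE[((1-s/U_i)^+)^2\mid\mathcal C]$ to $\ell_i(s)$. For $s<0$ there is also the region $s<u_i\le0$, where $\psi(u_i-s)\le s^2/2$. It contributes $o(s^2)$ by dominated convergence, since $\mathcal C\cap\{u_i=0\}$ is null in $\mathcal C$. As $w_i<\infty$, we obtain $\ell_i(s)=e^s(1-sN_i+s^2w_i+o(s^2))$, or

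$$\log\ell_i(s)=sM_i-s^2\big(\tfrac12N_i^2-w_i\big)+o(s^2). \tag{10}$$

Concavity gives the left inequality in (8) and the right inequality in (9). In particular, $w_k\le\omega_k$ for every $k$ at all times.

Let $z$ attain $Q_i$. Invariance of the cell gives $\Lambda(\pm sz)=\ell_i(\pm s)$. For $w>0$,

$$\sqrt{\psi(w-a)\psi(w+a)}=\psi(w)(1-a^2/w^2)^+.$$

The Cauchy–Schwarz inequality therefore yields

$$\sqrt{\ell_i(s)\ell_i(-s)}\ge E\Big[\prod_k\Big(1-\frac{s^2z_k^2}{U_k^2}\Big)^+\,\Big|\,\mathcal C\Big]\ge1-s^2\sum_kw_kz_k^2\ge1-s^2Q_i,$$

where $z$ is held fixed in the integration over $\mathcal C$. Comparison with (10) completes (8), and $\ell_i(-s)\le e^{-sM_i}$ completes (9). $\square$

**Lemma 2.** *Let $R_i=\sup|M_i|+\sqrt{Q_i}$, with the supremum taken over time. Then $\sum_iE\min\{1,R_i^2\}\le Cm$ for an absolute constant $C$.*

*Proof.* Put $\sigma_i=E\min\{1,Q_i\}$. Let $\tau$ be the first time at which $N_i>2$, or the final time if there is none. By (a), $N_i(\tau)\le4$. Optional stopping and (8) give

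$$EM_i(\tau)^2=2E\big[\tfrac12N_i(\tau)^2-w_i(\tau)\big]\le2E\min\{8,Q_i\}\le16\sigma_i. \tag{11}$$

Hence $P(N_i^*>2)\le16\sigma_i$. The maximal inequality for the nonnegative martingale $N_i$ after $\tau$ now gives

$$P(N_i^*>128)\le\tfrac4{128}P(N_i^*>2)\le\tfrac12\sigma_i.$$

If $N_i^*\le128$, then $Q_i\le2^{13}Q_i/\omega_i$. By Lemma 1,

$$\sum_i\sigma_i\le3\cdot2^{13}m+\tfrac12\sum_i\sigma_i,$$

so $\sum_i\sigma_i\le Cm$.

Finally, $|M_i(\tau)|>1$ whenever $N_i^*>2$. Thus $\min\{1,\sup M_i^2\}$ is at most the supremum of $M_i^2$ up to $\tau$. By Doob's inequality and (11), the latter has mean at most $64\sigma_i$. $\square$

The next lemma is the central estimate. Its right side does not grow with the number of scales.

**Lemma 3.** *Let $S$ be $m$-decidable and $\Psi(x)=P(x+W\in S)$. For every $x\in R^n$ and every integer $b$,*

$$\sum_{j=1}^n\ \sum_{s\in\{1,2,4,\dots\}}s^{-2}\big|\Delta^3_{se_j}\Psi(x+bse_j)\big|\le C_bm, \tag{12}$$

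*where $C_b$ depends only on $b$.*

*Proof.* Translating $S$, assume $x=0$. Fix $j$ and $s$. Let $i_1,i_2,i_3$ index the three coordinates of $U$ that sum to $W_j$. Set

$$\rho_j=\max_kR_{i_k},\qquad\beta=|b|+1,\qquad\mathcal G=\{\beta s\rho_j\le1/2\}.$$

For $\nu\in\{0,1\}^3$, put $z_\nu=s((b+\nu_1)e_j,\nu_2e_j,\nu_3e_j)$ and $|\nu|=\nu_1+\nu_2+\nu_3$. Since the cell is a product,

$$\Lambda(z_\nu)=\ell_{i_1}((b+\nu_1)s)\,\ell_{i_2}(\nu_2s)\,\ell_{i_3}(\nu_3s). \tag{13}$$

Stop when some $|M_{i_k}|$ first exceeds $1/(2\beta s)$, or at the final time. By (9), (a), and (b), the stopped ratio is at most $2e^{3/2}<9$ and has mean one. On $\mathcal G$ it equals the final ratio. Therefore

$$E[\Lambda_{\rm end}(z_\nu)1_{\mathcal G}]\ge1-9P(\mathcal G^c).$$

Applying (c) to the set $\{u:u^1+u^2+u^3\in S\}$ and to its complement gives

$$0\le\Psi((b+|\nu|)se_j)-E[\Lambda_{\rm end}(z_\nu)1_{\mathcal G}1_S(W)]\le9P(\mathcal G^c). \tag{14}$$

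Sum over $\nu$ with signs $(-1)^{3-|\nu|}$. The values of $\Psi$ form the third difference, while the ratios (13) form the product

$$\big(\ell_{i_1}((b+1)s)-\ell_{i_1}(bs)\big)\big(\ell_{i_2}(s)-1\big)\big(\ell_{i_3}(s)-1\big).$$

On $\mathcal G$, (9) implies $|\ell_{i_k}(a)-1|\le2|a|\rho_j$ for $|a|\le\beta s$. Consequently,

$$|\Delta^3_{se_j}\Psi(bse_j)|\le16\beta E[(s\rho_j)^31_{\mathcal G}]+72P(\mathcal G^c)\le C_bE\min\{1,(s\rho_j)^3\}.$$

Splitting the geometric sum at $s=1/\rho$ shows that

$$\sum_{s\in\{1,2,4,\dots\}}s^{-2}\min\{1,(s\rho)^3\}\le4\min\{1,\rho^2\}.$$

Summing over $j$ and applying Lemma 2 proves (12). $\square$

We now define the signal. Take an integer $q\ge1$, a finite set $\mathcal D\subset\{1,2,4,\dots\}$, and $\lambda>0$ such that

$$(2q+2)\lambda\sum_{s\in\mathcal D}s^{-2}\le\tfrac12. \tag{15}$$

For $\alpha\in[0,1]$, let $X^\alpha$ be independent of $W$, with independent identically distributed coordinates. Each $s\in\mathcal D$ contributes the following masses to their law, and the remaining mass is at zero.

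| Point | $(q+1)s$ | $-qs$ | $s$ |
|---|---|---|---|
| Mass | $(1-\alpha)\lambda s^{-2}$ | $\alpha\lambda s^{-2}$ | $(2q+1)\alpha\lambda s^{-2}$ |

The first two moments do not depend on $\alpha$, but the size of the negative part does. Put $g^\alpha=X^\alpha+W$.

**Lemma 4.** *For every $m$-decidable $S$ and $\alpha\in[0,1]$,*

$$|P(g^\alpha\in S)-P(g^0\in S)|\le C_q\lambda m.$$

*Proof.* Differentiating the finite product law gives

$$\frac d{d\alpha}E\Psi(X^\alpha)=\lambda\sum_j\sum_{s\in\mathcal D}s^{-2}E[\Gamma_{j,s}(X^\alpha)\mid X_j^\alpha=0],$$

where

$$\Gamma_{j,s}(x)=\Psi(x-qse_j)+(2q+1)\big(\Psi(x+se_j)-\Psi(x)\big)-\Psi(x+(q+1)se_j).$$

By (15), each conditional expectation is at most $2E|\Gamma_{j,s}(X^\alpha)|$ in absolute value.

The Laurent polynomial $z^{-q}+(2q+1)(z-1)-z^{q+1}$ has a triple zero at $1$. Hence $\Gamma_{j,s}(x)$ is a linear combination of the differences $\Delta^3_{se_j}\Psi(x+bse_j)$, $-q\le b\le q-2$, with coefficients depending only on $q$. Lemma 3 bounds the derivative by $C_q\lambda m$, and integration finishes the proof. $\square$

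Fix $A>1$ and $0<p<1$. Put $J=\lfloor1/p\rfloor$, and fix $0<t_1<1/(1+A^{2J})$. Choose $A_1>A$ and then $q$ so that

$$t_1A_1^{2J}\le(1-t_1)\frac q{q+1}. \tag{16}$$

Set $H_i=t_1A_1^{2i}$ for $0\le i\le J$, and define

$$\phi(g)=\big(t^2\|g^+\|^2+(1-t)^2\|g^-\|^2\big)^{1/2}.$$

**Lemma 5.** *For each $\delta\in(0,1)$ there are constants $n_0$ and $C$, independent of $n$ and $t$, with the following property. If $n\ge n_0$ and $0<t\le t_1$, there are random vectors $g^{(*)},g^{(0)},\dots,g^{(J)}$ such that, for $0\le i\le J$ and every $m$-decidable $S$,*

$$P(|\phi(g^{(i)})-H_i|\le\delta)\ge1-\delta, \tag{17}$$

$$|P(g^{(i)}\in S)-P(g^{(*)}\in S)|\le Cm/\Phi(n,t). \tag{18}$$

*Proof.* Take a large constant $K_0\ge2$ and a large power of two $s_0$. Put $n_0=4K_0$ and

$$r=\max\{t,\sqrt{K_0/n}\}\le\tfrac12,\qquad D=\big\lceil\tfrac14\log_2(nr^2)\big\rceil,\qquad V=s_0^2r^2.$$

Use $\mathcal D=\{s_0,2s_0,\dots,2^{D-1}s_0\}$ and $\lambda=V/((q+1)^2D)$. The left side of (15), which bounds $P(X_j^\alpha\ne0)$, is at most $4r^2/3\le1/3$.

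We have $E(X_j^\alpha)^2=V$ and

$$\frac{E\phi(X^\alpha)^2}{nV}=t^2+(1-2t)\alpha\frac{q^2}{(q+1)^2}.$$

This equals $t^2$ at $\alpha=0$ and is at least $(1-t)^2q^2/(q+1)^2$ at $\alpha=1$. By (16), it equals $H_i^2$ for some $\alpha_i\in[0,1]$. Define

$$g^{(i)}=g^{\alpha_i}/\sqrt{nV},\qquad g^{(*)}=g^0/\sqrt{nV}.$$

Since $|X_j^\alpha|\le(q+1)2^{D-1}s_0$,

$$\operatorname{Var}\frac{\phi(X^\alpha)^2}{nV}\le\frac{(q+1)^24^{D-1}}{nr^2}\le\frac{(q+1)^2}{\sqrt{K_0}}.$$

Adding $W_j$ to $x_j$ changes $tx_j^++(1-t)x_j^-$ by $tW_j$ if $x_j=0$, and by at most $W_j$ otherwise. This is where nonnegativity of the noise matters. It follows that

$$\frac{E|\phi(g^\alpha)-\phi(X^\alpha)|^2}{nV}\le\frac{90(t^2+4r^2/3)}V\le\frac{210}{s_0^2}.$$

For large $K_0$ and $s_0$, the inequalities of Chebyshev and Markov give (17).

If $r=t$, then $D\ge c\log(2+nt^2)$. Otherwise $r^2=K_0/n$. In both cases $\lambda\le C/\Phi(n,t)$, so Lemma 4 gives (18). $\square$

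**Theorem 2.** *Let $A>1$, $0<p<1$, and $0<t_1<1/(1+A^{2\lfloor1/p\rfloor})$. There are constants $c,C>0$, depending only on $A,p,t_1$, such that*

$$c\,\Phi(n,t)\le m_{A,p}(n,t)\le C\,\Phi(n,t)\qquad(n\ge1,\ 0<t\le t_1).$$

*The lower bound holds at $y=t\mathbf 1$ for linear objectives of unrestricted slope. It holds for every fixed $L,\varepsilon>0$, even if evaluations outside $\Omega$ are allowed.*

*Proof.* Theorem 1 gives the upper bound. At least one evaluation is necessary, since linear objectives produce infinitely many disjoint intervals (5). We may therefore assume $n\ge n_0$.

Choose $\delta$ so small that $(J+1)(p-2\delta)>1$ and the intervals

$$I_i=[H_i/A-3\delta,\ AH_i+3A\delta],\qquad0\le i\le J,$$

are disjoint. This is possible because $(J+1)p>1$ and $A_1>A$.

Take $f(x)=\zeta g^Tx$. By (2), $\|h(t\mathbf 1)\|/\zeta\to\phi(g)$ as $\zeta\to\infty$. By (17), we can fix $\zeta\ge\varepsilon/\delta$ such that, for each $i$ and $g=g^{(i)}$,

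$$P\big(\big|\|h(t\mathbf 1)\|/\zeta-H_i\big|\le2\delta\big)\ge1-2\delta.$$

An estimator then has $\hat H/\zeta\in I_i$ with probability at least $p-2\delta$ under $g^{(i)}$.

Suppose its budget is $m$. For each fixed random seed, the sets $\{g:\hat H/\zeta\in I_i\}$ are disjoint and $m$-decidable. Apply (18), sum over $i$, and average over the seed to obtain

$$1\ge(J+1)\big(p-2\delta-Cm/\Phi(n,t)\big).$$

Hence $m\ge c\Phi(n,t)$. $\square$

*Remark 1.* For $p>1/2$, Theorems 1 and 2 give a sharp threshold. At a fixed depth $t>1/(1+A^2)$ the cost is bounded in $n$. At a fixed depth $t<1/(1+A^2)$ it grows like $\log n$. We do not settle the case of equality.

## 5. Properties of the Filter Test

The lower bound persists when only the outcome of (3) is wanted and the objective is known exactly near the current iterate.

**Corollary 1.** *Let $A>1$, $1/2<p<1$, and $0<t\le t_1<1/(1+A^2)$. Let $y^+=t\mathbf 1$, and let $y\ne y^+$ be an interior point. A procedure receives a Lipschitz bound for $\nabla f$ and the restriction of $f$ to a closed ball about $y$ that excludes $y^+$. Suppose $H=(1-\eta_h)\|h(y)\|>0$. With probability at least $p$, the procedure must accept if $\|h(y^+)\|\le H/A$ and reject if $\|h(y^+)\|\ge AH$.*

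*The optimal worst-case number of further values, over all Lipschitz bounds, is of order $\Phi(n,t)$, with constants depending only on $A,p,t_1$. The lower bound holds even for objectives with $f(y^+)>f(y)$.*

*Proof.* For the upper bound, apply Theorem 1 with a factor in $(1,A)$ and a small $\varepsilon$, and compare the output with $H$.

For the lower bound, at least one value is needed, so assume $n\ge n_0$. Take a smooth compactly supported cutoff $\theta$ that vanishes on the given ball and equals one near $y^+$. Put

$$f(x)=\theta(x)\big(1+\zeta g^T(x-y^+)\big)+(1-\theta(x))\,d^T(x-y).$$

Choose the fixed vector $d$ so that $H=\zeta t_1A_1$. Then $f(y^+)=1>0=f(y)$, the free information is independent of $g$, and every value of $f$ is a known affine function of $g$.

Use $g^{(0)}$ and $g^{(1)}$ from Lemma 5, where now $J=1$. We have $\zeta H_0<H/A$ and $\zeta H_1>AH$. Choose $\delta$ small and $\zeta$ large as in Theorem 2. Then choose a Lipschitz bound that is valid with probability at least $1-\delta$ under both laws. The two acceptance probabilities differ by at least $2p-1-6\delta$. By (18), they differ by at most $2Cm/\Phi(n,t)$. $\square$

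Close enough to a vertex, changing the criticality measure does not help. Call $\chi:\Omega\times R^n\to[0,\infty)$ a *continuous criticality measure* if it is continuous and vanishes exactly when $(y,g)$ satisfies the KKT conditions of (1). The projected gradient norm in the stopping test of [1] is an example.

**Corollary 2.** *For each $p\in(1/2,1)$ there is $c>0$ with the following property. Let $n\ge1$, let $A>1$, and let $\chi$ be a continuous criticality measure. For all sufficiently small $t$ and $\varepsilon$, estimating $\chi(t\mathbf 1,\nabla f(t\mathbf 1))$ in the sense of (5), with probability at least $p$, requires at least $cn$ values, even for linear $f$.*

*Proof.* Fix $0<\delta<(2p-1)/4$ and $k=2\log(1/\delta)$. At least one value is needed, so assume $n\ge8k$. Apply Lemma 4 with $q=1$, $\mathcal D=\{32\}$, and $\lambda=32^2k/n$.

The vector $g^0$ is positive, so $\chi(0,g^0)=0$. Since $P(W_j<32)\ge1/2$, the vector $g^1$ has a negative coordinate with probability at least $1-e^{-k/2}=1-\delta$. In that case $\chi(0,g^1)>0$.

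By continuity, there is $a>0$ such that, for all small $t$,

$$P\big(\chi(t\mathbf 1,g^0)<a/(4A^2)\big)\ge1-\delta,\qquad P\big(\chi(t\mathbf 1,g^1)>a\big)\ge1-3\delta.$$

If $\varepsilon\le a/(4A)$, the probabilities of the event $\hat H>a/(2A)$ under the two laws differ by at least $2p-1-4\delta$. Lemma 4 bounds this difference by $Cm/n$. $\square$

The same two laws show that testing whether a real vector is nonnegative, with fixed success probability above $1/2$, takes $\Omega(n)$ adaptive linear measurements with arbitrary real coefficients.

These results concern one trial point and exact function values. For fixed accuracy and success probability, its scaled gradient norm can be estimated with $O(\Phi(n,t))$ values in place of a full model. In the range of Theorem 2, no procedure does better by more than a constant factor. How much can be saved by reusing values over a whole run remains open.

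## References

[1] L. He, P. Wang, and D. Zhu, "Projected adaptive cubic regularization algorithm with derivative-free filter technique for box constrained optimization," *Discrete Dynamics in Nature and Society*, 2021.

[2] C. Cartis, N. I. M. Gould, and P. L. Toint, "Adaptive cubic regularisation methods for unconstrained optimization. Part I," *Mathematical Programming*, vol. 127, pp. 245–295, 2011.

[3] R. Fletcher and S. Leyffer, "Nonlinear programming without a penalty function," *Mathematical Programming*, vol. 91, pp. 239–269, 2002.

[4] T. F. Coleman and Y. Li, "An interior trust region approach for nonlinear minimization subject to bounds," *SIAM Journal on Optimization*, vol. 6, pp. 418–445, 1996.

[5] C. Kanzow and A. Klug, "On affine-scaling interior-point Newton methods for nonlinear minimization with bound constraints," *Computational Optimization and Applications*, vol. 35, pp. 177–197, 2006.

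[6] A. S. Bandeira, K. Scheinberg, and L. N. Vicente, "Convergence of trust-region methods based on probabilistic models," *SIAM Journal on Optimization*, vol. 24, pp. 1238–1264, 2014.

[7] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, "Direct search based on probabilistic feasible descent for bound and linearly constrained problems," *Computational Optimization and Applications*, vol. 72, pp. 525–559, 2019.

[8] Y. Chen, W. Hare, and A. Wiebe, "CLARSTA: a random subspace trust-region algorithm for convex-constrained derivative-free optimization," arXiv:2506.20335.

[9] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," *Journal of Computer and System Sciences*, vol. 58, pp. 137–147, 1999.

[10] C. Rashtchian, D. P. Woodruff, and H. Zhu, "Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems," arXiv:2006.14015.

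[11] E. Arias-Castro, E. J. Candès, and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Transactions on Information Theory*, vol. 59, pp. 472–481, 2013.

[12] E. Price and D. P. Woodruff, "Lower bounds for adaptive sparse recovery," in *Proceedings of SODA*, 2013.

[13] P. Indyk, E. Price, and D. P. Woodruff, "On the power of adaptivity in sparse recovery," in *Proceedings of FOCS*, 2011.

[14] N. Duffield, C. Lund, and M. Thorup, "Priority sampling for estimation of arbitrary subset sums," *Journal of the ACM*, vol. 54, no. 6, 2007.

[15] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming algorithms via precision sampling," in *Proceedings of FOCS*, 2011.

[16] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *Journal of Computer and System Sciences*, vol. 68, pp. 702–732, 2004.

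[17] S. Pettie and D. Wang, "A unified construction of streaming sketches via the Lévy–Khintchine representation theorem," arXiv:2410.17426.

[18] A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum (Szeged)*, vol. 34, pp. 335–343, 1973.
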